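# ROOT-$n$ LIMIT LAWS FOR NONPARAMETRIC MLE UNDER MISSPECIFICATION

Claude

*Autonomous unpublished manuscript*

The general theory of maximum likelihood estimators (MLE) in misspecified infinite-dimensional models gives the rates of the well-specified case. We show that the typical behavior is parametric. Suppose that the log-densities of a model on $[0,1]^d$ have smoothness $r>d$; no other structure is required. For almost every true density of smoothness less than $r-d$, the MLE converges at the rate $n^{-1/2}$ with a Gaussian limit in $L_2$, and the likelihood ratio statistic converges to a weighted sum of chi-squares. In convex models the weights are at most one and the pseudo-true density lies in a finite-dimensional face. For Gaussian mixtures in any dimension, we deduce that the atoms and weights of the nonparametric MLE are asymptotically normal for almost every density on a cube. For mixtures of a one-parameter exponential family over a compact interval, we find the limit law under every distribution outside the model, subject to a variance condition in one degenerate case. This answers a question of Patilea (2001).

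*Key words and phrases.* Convex models, maximum likelihood, misspecification, mixtures, asymptotic normality, prevalence.

**1. Introduction.** Let $X_1,X_2,\dots$ be independent with law $Q$, let $Q_n$ be the empirical distribution and put $\mathbb G_n=\sqrt n(Q_n-Q)$. We fit a model $\mathscr P$ which need not contain the true density, and whose elements need not integrate to one. A MLE $\hat p$ maximizes $\int\log p\,dQ_n$ over $\mathscr P$. Its target is the *pseudo-true density* $p_0$, defined by

$$K(p):=\int\log\frac{p_0}{p}\,dQ\ge0\qquad\forall p\in\mathscr P .$$

We also study the log-likelihood ratio and the divergence of Patilea (2001),

$$\Lambda_n=n\int\log\frac{\hat p}{p_0}\,dQ_n,\qquad h_0^2(p,p_0)=\frac12\int\Big(\sqrt{p/p_0}-1\Big)^2dQ .$$

For smooth finite-dimensional models, $\hat p$ is asymptotically normal [Huber (1967), White (1982)]. For convex models of any dimension, Patilea (2001) used the inequality

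$$\int\frac{p}{p_0}\,dQ\le1\qquad\forall p\in\mathscr P \tag{1.1}$$

to show that the entropy bounds of the well-specified theory remain valid for $h_0$. See also van de Geer (2000) and, for posterior distributions, Kleijn and van der Vaart (2006). These bounds give no limit laws. Patilea left open the asymptotic normality of $\sqrt n(\hat p(x)-p_0(x))$ for misspecified mixtures of power series distributions.

Limit laws under misspecification have since been found in particular models, notably by Jankowski (2014) for monotone densities. The work on nonparametric mixtures mostly assumes a correct model. Lambert and Tierney (1984) and Böhning and Patilea (2005) obtain normal limits for discrete kernels. When the true mixing distribution is finitely supported, Zhang and Volgushev (2025, 2026) obtain a parametric rate and a limit for $\Lambda_n$, and Han, Shen and Wu (2026) show that the number of fitted atoms is $O_{\mathbf P}(1)$.

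Our main result is that the Huber–White theory extends to *every* sufficiently smooth model, for almost every $Q$. There are weights $\lambda_i>0$ with $\sum\lambda_i<\infty$, and functions $e_i$ orthonormal in $L_2(Q)$, such that

$$\sqrt n\log\frac{\hat p}{p_0}\Rightarrow\sum_i\lambda_iN_ie_i\quad\text{in }L_2(Q),\qquad 2\Lambda_n\Rightarrow\sum_i\lambda_iN_i^2, \tag{1.2}$$

where the $N_i$ are independent standard normal variables. Smoothness refers to the densities as functions of $x$. No parameterization, identifiability or nonsingular information is assumed. "Almost every" means that (1.2) holds with probability one after an arbitrarily small random perturbation of any given density. The slow rates of nonparametric theory therefore belong to an exceptional set of distributions.

Our second result removes the exceptional set for one-parameter mixtures. There, being outside the model already forces a root-$n$ limit law, which we compute.

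The results are pointwise in $Q$. The first requires bounded log-densities. The second requires a compact parameter interval and, in one degenerate case, a finite variance. Unrestricted mixtures fitted to heavy-tailed data are not covered.

Several ingredients have antecedents. The isolation of an optimum by a random perturbation is familiar in smoothed analysis [Beier and Vöcking (2006)]. Gaussian integration by parts was related to dimensions of faces by Meyer and Woodroofe (2000). Discreteness of the optimal mixing distribution on the line follows from analyticity [Rose (1994), Patilea (2001)], and Polyanskiy and Sellke (2025) study its generic nondegeneracy for a fixed univariate sample. The penalty in Section 4 is a curvature term of the kind known in constrained estimation [Shapiro (2000)].

Section 2 proves a dimension-free maximal inequality and deduces that almost every distribution is regular in a suitable sense. Section 3 proves (1.2). Section 4 treats one-parameter mixtures. Section 5 contains examples, one of which shows that the smoothness threshold is sharp. Throughout, $C$ denotes a constant that may change from line to line, and MLE are chosen measurably.

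**2. Regular distributions.** In this section and the next, $\mu$ is a probability measure, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(\mu)$. We fix an orthogonal decomposition $L_2(\mu)=\bigoplus_{j\ge1}W_j$, where $W_j$ has an orthonormal basis $(g_{jl})_l$ with

$$\sup_x\sum_l|g_{jl}(x)|\le C2^{jd/2}. \tag{2.1}$$

Then $\dim W_j\le C2^{jd}$. Let $\Pi_j$ and $\Pi_{\le J}$ be the projections on $W_j$ and on $V_J=W_1\oplus\dots\oplus W_J$. Let $\zeta_j$ be a standard Gaussian vector of $W_j$. Our assumption on the model is that, for some $r>d$,

$$\gamma_j:=\mathbf E\sup_{p\in\mathscr P}|\langle\zeta_j,\log p\rangle|\le C2^{-j(r-d/2)}. \tag{2.2}$$

Since $\|\Pi_j\log p\|\le C\gamma_j$, the series $\sum_j\Pi_j\log p$ converges uniformly in $x$ and $p$. We take $\log p$ to be its sum. We assume that $\{\log p:p\in\mathscr P\}$ is closed, hence compact, in the supremum norm, so that $p_0$ and $\hat p$ exist.

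The main case is Lebesgue measure on $[0,1]^d$, with tensor products of sufficiently regular wavelets of Cohen, Daubechies and Vial (1993). If the log-densities are bounded in the Hölder or Sobolev space of order $r$, then $\|\Pi_j\log p\|\le C2^{-jr}$ and (2.2) follows.

Fix $\varepsilon>0$ and $0<s<r-d$. With independent standard normal $\xi_{jl}$, define

$$U=\sum_j\sigma_j\sum_l\xi_{jl}g_{jl},\qquad\sigma_j=\varepsilon2^{-j(s+d/2)}. \tag{2.3}$$

By (2.1), this series converges uniformly almost surely. For $q\in L_2(\mu)$ put

$$T(q)=\max_{p\in\mathscr P}\langle q,\log p\rangle,\qquad M_j=M_j(q)=\sup_{t>0}\frac{\mathbf E\,T(q+t\zeta_j)-T(q)}{t^2}.$$

The function $T$ is convex, whether or not $\mathscr P$ is. We call a bounded function $q$ with $\inf q>0$ *regular* if:

(i) for each $J$, the restriction of $T(q+\cdot)$ to $V_J$ has a second order Taylor expansion at $0$;

(ii) $\sup_j2^{2j\beta}M_j<\infty$ for every $\beta<(r-d-s)/2$.

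Since $T$ is positively homogeneous, normalizing $q$ preserves regularity.

LEMMA 2.1. *Let $\varphi$ be convex on $\mathbb R^N$, with $|\varphi(x+y)-\varphi(x)|\le\|y\|_*$ for a seminorm $\|\cdot\|_*$. Let $\zeta$ and $\xi$ be standard Gaussian vectors, put $\gamma=\mathbf E\|\zeta\|_*$ and let*

$$M(x)=\sup_{t>0}t^{-2}\{\mathbf E\varphi(x+t\zeta)-\varphi(x)\}.$$

*Then $\mathbf P(M(\xi)>\lambda)\le C\gamma/\lambda$ for all $\lambda>0$, with $C$ universal.*

PROOF. Smoothing $\varphi$ by a narrow Gaussian kernel preserves the hypotheses and changes $\varphi$ uniformly little. By Fatou's lemma we may therefore assume that $\varphi$ is smooth with bounded derivatives.

Let $P_u\varphi(x)=\mathbf E\varphi(e^{-u}x+\sqrt{1-e^{-2u}}\,\zeta)$ be the Ornstein–Uhlenbeck semigroup. Its generator is $\mathscr L\varphi=\Delta\varphi-x\cdot\nabla\varphi$. We have $\Delta\varphi\ge0$ and $|x\cdot\nabla\varphi|\le\|x\|_*$, while integration by parts gives $\mathbf E\Delta\varphi(\xi)=\mathbf E\,\xi\cdot\nabla\varphi(\xi)$. Hence $\mathbf E|\mathscr L\varphi(\xi)|\le2\gamma$.

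The values $t\ge1/2$ contribute at most $2\gamma$ to $M$. For $t<1/2$ write $t^2=1-e^{-2u}$, so that $1-e^{-u}\le u\le t^2$. Then $\mathbf E\varphi(x+t\zeta)\le P_u\varphi(x)+t^2\|x\|_*$. Consequently

$$M(x)\le2\gamma+\|x\|_*+\sup_{u>0}\frac1u\int_0^uP_v|\mathscr L\varphi|(x)\,dv .$$

The semigroup contracts $L_1$ and $L_\infty$ of the Gaussian measure. By the maximal ergodic theorem [Dunford and Schwartz (1958), Section VIII.7], the last term, evaluated at $\xi$, exceeds $\lambda$ with probability at most $C\,\mathbf E|\mathscr L\varphi(\xi)|/\lambda$. Markov's inequality handles the other two terms. □

PROPOSITION 2.2. *For every bounded measurable $\bar q$, the function $q=\bar q+U$ is almost surely regular on the event $\{\inf q>0\}$.*

PROOF. A convex function on a finite-dimensional space has a second order expansion almost everywhere [Alexandrov's theorem; Evans and Gariepy (1992), Section 6.4]. Conditioning on the levels above $J$ gives (i).

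Next condition on all levels except $j$, and regard $T(q)$ as a function of $(\xi_{jl})_l$. Lemma 2.1 applies with $\gamma=\sigma_j\gamma_j$ and $M=\sigma_j^2M_j$. Thus

$$\mathbf P(M_j>\lambda)\le\frac{C\gamma_j}{\sigma_j\lambda}\le\frac{C2^{-j(r-d-s)}}{\lambda}.$$

Each $M_j$ is therefore finite, and the Borel–Cantelli lemma gives (ii). □

On $[0,1]^d$, the paths of $U$ belong to $C^{s'}$ for every $s'<s$. Hence, for each $0\le s'<r-d$, the positive functions in $C^{s'}$ are regular outside a set that is *shy*, that is, null in the sense of Hunt, Sauer and Yorke (1992).

From now on $q$ is a regular probability density, $Q=q\cdot\mu$, and constants may depend on $q$. By (i), all maximizers $\log p_0$ have the same projection on each $V_J$, so $p_0$ is unique. Write $f_p=\log(p/p_0)$ and

$$\Psi(y)=\max_p\{\langle y,f_p\rangle-K(p)\}=T(q+y)-T(q)-\langle y,\log p_0\rangle .$$

LEMMA 2.3. (a) *For all $j$, $\delta\ge0$ and $p\in\mathscr P$,*

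$$\mathbf E\sup_{K(p)\le\delta^2}|\langle\zeta_j,f_p\rangle|\le4\delta M_j^{1/2},\qquad\|\Pi_jf_p\|\le C\{M_jK(p)\}^{1/2}. \tag{2.4}$$

(b) *There is an at most countable family of numbers $\lambda_i>0$ with $\sum\lambda_i<\infty$, and of centered orthonormal $e_i\in L_2(Q)$, such that the operator $Sy=\sum_i\lambda_i\langle y,e_i\rangle e_i$ satisfies, for each $J$,*

$$\Psi(y)=\tfrac12\langle Sy,y\rangle+o(\|y\|^2),\qquad y\to0\text{ in }V_J . \tag{2.5}$$

*If $y\in\bigcup_JV_J$ and $p_t$ attains $\Psi(ty)$, then $f_{p_t}/t\to Sy$ in $L_2(\mu)$ as $t\downarrow0$.*

PROOF. (a) If $K(p)\le\delta^2$, then $t\langle\zeta_j,f_p\rangle\le\Psi(t\zeta_j)+\delta^2$. Moreover $\mathbf E\Psi(t\zeta_j)\le M_jt^2$. Optimize over $t$. The absolute value costs a factor 2, because $f_{p_0}=0$. The second inequality follows from the first with $\delta^2=K(p)$.

(b) Condition (i) gives consistent nonnegative quadratic forms on the spaces $V_J$. By Fatou's lemma, the trace on $W_j$ is at most $2M_j$. These forms therefore come from one nonnegative trace class operator $S$, which satisfies (2.5). The operator $v\mapsto S(qv)$ is symmetric, nonnegative and of trace class on $L_2(Q)$. Its spectral decomposition provides the $\lambda_i$ and $e_i$.

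Since $K(p_t)\le t\langle y,f_{p_t}\rangle\le CtK(p_t)^{1/2}$, we have $K(p_t)=O(t^2)$. For $e\in\bigcup_J V_J$,

$$t\langle e,f_{p_t}\rangle\le\Psi(t(y+e))-\Psi(ty),$$

so $\limsup\langle e,f_{p_t}/t-Sy\rangle\le\langle Se,e\rangle/2$. Replacing $e$ by small multiples of $\pm e$ shows that each coordinate of $f_{p_t}/t$ converges to that of $Sy$. By (2.4), the convergence holds in norm. Finally $\int Sy\,dQ=-\lim K(p_t)/t=0$, so the $e_i$ are centered. □

**3. Asymptotic normality for almost every distribution.** The first bound in (2.4) is linear in $\delta$, as it would be in a finite-dimensional model. We transfer it to the empirical process.

LEMMA 3.1. *There are finite constants $a_J\to0$ and $b_n\to0$ such that, for all $J\ge0$ and $\delta>0$,*

$$\sum_{j>J}\mathbf E\sup_{K(p)\le\delta^2}|\mathbb G_n(\Pi_jf_p)|\le a_J\delta+b_nn^{-1/2}.$$

PROOF. Let $\Sigma_j$ be the Gram matrix of $(g_{jl})_l$ in $L_2(Q_n)$. For a sum of independent nonnegative $N\times N$ matrices of norm at most $B$, the expected norm is at most twice the norm of the mean plus $B\log N$ [Tropp (2015), Theorem 5.1.1]. With (2.1), this gives $\mathbf E\|\Sigma_j\|\le C(1+j2^{jd}/n)$.

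Symmetrize with Gaussian multipliers. Given the sample, the symmetrized process on $W_j$ has the law of $f\mapsto\langle\Sigma_j^{1/2}\zeta_j,f\rangle$. Comparing covariances, we obtain

$$\mathbf E\sup_{K(p)\le\delta^2}|\mathbb G_n(\Pi_jf_p)|\le C\Big(1+\frac{j2^{jd}}n\Big)^{1/2}\mathbf E\sup_{K(p)\le\delta^2}|\langle\zeta_j,f_p\rangle| .$$

If $2^{jd}\le n$, this is at most $C\delta(jM_j)^{1/2}$ by (2.4). Otherwise it is at most $Cn^{-1/2}j^{1/2}2^{-j(r-d)}$ by (2.2). Both bounds are summable in $j$. □

THEOREM 3.2. *Assume (2.1), (2.2) and $0<s<r-d$. Let $\bar q$ be any bounded measurable function. Almost surely on the event $\{\inf(\bar q+U)>0\}$, the following holds for the law $Q$ with density proportional to $\bar q+U$. The pseudo-true density is unique and, with $Y_n=\sum_i\lambda_i\mathbb G_n(e_i)e_i$,*

$$\big\|\sqrt n\log(\hat p/p_0)-Y_n\big\|\to_{\mathbf P}0, \tag{3.1}$$

$$2\Lambda_n=\sum_i\lambda_i\mathbb G_n(e_i)^2+o_{\mathbf P}(1),\qquad nK(\hat p)=\Lambda_n+o_{\mathbf P}(1). \tag{3.2}$$

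*In particular (1.2) holds, and $8nh_0^2(\hat p,p_0)\Rightarrow\sum\lambda_i^2N_i^2$. If $s<r-2d$, then (3.1) also holds in the supremum norm. The same conclusions hold for every regular density.*

PROOF. By Proposition 2.2 we may assume that $q$ is regular. Put $\hat f=f_{\hat p}$ and $y_n=\sum_{j\le J}\sum_l\mathbb G_n(g_{jl})g_{jl}$. The log-likelihood ratio and its truncation are

$$\ell_n(p)=\sqrt n\,\mathbb G_n(f_p)-nK(p),\qquad\ell_{n,J}(p)=\sqrt n\langle y_n,f_p\rangle-nK(p).$$

Both vanish at $p_0$. For $A\ge1$, apply Lemma 3.1 and Markov's inequality on the shells $4^kA^2<nK(p)\le4^{k+1}A^2$. The probability that either function is nonnegative somewhere on $\{nK>A^2\}$ is at most

$$C\sum_{k\ge0}\frac{2^kA+1}{4^kA^2}\le\frac CA,$$

uniformly in $n$ and $J$. In particular $nK(\hat p)=O_{\mathbf P}(1)$.

Call $R_{n,J}$ *negligible* if $\lim_J\limsup_n\mathbf P(|R_{n,J}|>\tau)=0$ for every $\tau>0$. By Lemma 3.1, the supremum of $|\ell_n-\ell_{n,J}|$ over $\{nK\le A^2\}$ is negligible. For fixed $J$, (2.5) gives

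$$\max_p\ell_{n,J}(p)=n\Psi(y_n/\sqrt n)=\tfrac12\langle Sy_n,y_n\rangle+o_{\mathbf P}(1).$$

Hence $\Lambda_n$ and $\ell_{n,J}(\hat p)$ both differ negligibly from $\langle Sy_n,y_n\rangle/2$.

Uniformly over $e\in V_J$ with $\|e\|\le1$,

$$\ell_{n,J}(\hat p)+\sqrt n\langle e,\hat f\rangle\le n\Psi\big((y_n+e)/\sqrt n\big)=\tfrac12\langle S(y_n+e),y_n+e\rangle+o_{\mathbf P}(1).$$

Taking the supremum over $\|e\|=\tau\le1$ yields

$$\|\Pi_{\le J}(\sqrt n\hat f-Sy_n)\|\le\tau\|S\|/2+R_{n,J}/\tau$$

with $R_{n,J}$ negligible. Since $\tau$ is arbitrary, the left side is negligible.

We now remove the truncation. We have $\langle y_n,e_i\rangle=\mathbb G_n(\Pi_{\le J}e_i)$. The variances of $\mathbb G_n(e_i-\Pi_{\le J}e_i)$ are bounded, do not depend on $n$, and tend to zero as $J\to\infty$ for each $i$. Since $\sum\lambda_i<\infty$, the norm $\|Sy_n-Y_n\|$ is negligible. For the same reason, $\langle Sy_n,y_n\rangle$ and $\langle Y_n,y_n\rangle$ differ negligibly from $\sum\lambda_i\mathbb G_n(e_i)^2$. Furthermore,

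$$\sqrt n\|\Pi_j\hat f\|\le C\{nK(\hat p)\}^{1/2}M_j^{1/2},\qquad\mathbf E\|\Pi_jY_n\|^2=\sum_i\lambda_i^2\|\Pi_je_i\|^2\le CM_j. \tag{3.3}$$

This proves (3.1) and the first part of (3.2). The second part follows from $nK(\hat p)=\langle y_n,\sqrt n\hat f\rangle-\ell_{n,J}(\hat p)$ and (3.1).

The central limit theorem gives (1.2). By compactness $\hat f\to_{\mathbf P}0$ uniformly, which gives the limit of $nh_0^2$. If $s<r-2d$, then $\sum_j2^{jd/2}M_j^{1/2}<\infty$. In that case (2.1) and (3.3) control the high levels in the supremum norm. □

Convexity has not been used so far. It bounds the weights and restricts the position of $p_0$.

PROPOSITION 3.3. *If $\mathscr P$ is convex and $q$ is regular, then $\lambda_i\le1$ for all $i$. The linear space*

$$\mathscr F=\{v:\ p_0(1+tv)\in\mathscr P\text{ for all sufficiently small }|t|\}$$

*is contained in the span of the $e_i$ with $\lambda_i=1$. In particular it is finite-dimensional.*

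PROOF. By (1.1), $K(p)\ge\int(e^{f_p}-1-f_p)\,dQ$. For $p_t$ as in Lemma 2.3,

$$K(p_t)=t\langle y,f_{p_t}\rangle-\Psi(ty)=\tfrac12t^2\langle Sy,y\rangle+o(t^2).$$

Fatou's lemma gives $\langle Sy,y\rangle\ge\int(Sy)^2dQ$. This extends by continuity to all $y$, and the choice $y=qe_i$ yields $\lambda_i\ge\lambda_i^2$.

A function $v\in\mathscr F$ is bounded, and it is centered by (1.1). Evaluating the maximum in $\Psi(ty)$ at $p_0(1+tv)$ gives $\langle Sy,y\rangle\ge2\langle y,v\rangle-\int v^2dQ$. For $y=qv$ this reads

$$\sum_i\lambda_i\Big(\int ve_i\,dQ\Big)^2\ge\int v^2dQ .$$

Bessel's inequality completes the proof. □

**4. One-parameter mixtures under arbitrary misspecification.** Now let $\mu$ be a measure on $\mathbb R$ with infinite support, and put

$$c(\eta)=\int e^{\eta x}d\mu(x),\qquad k_\eta(x)=e^{\eta x}/c(\eta).$$

Let $H=[\eta_-,\eta_+]$, with $\eta_-<\eta_+$, lie in the interior of $\{c<\infty\}$. The model consists of the densities $p_\theta=\int k_\eta\,d\theta(\eta)$, where $\theta$ is a probability on $H$. We let $Q$ be *any* probability on $\mathbb R$ that is not of the form $p_\theta\cdot\mu$.

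Since $k_\eta\le C\bar p$ with $\bar p=(k_{\eta_-}+k_{\eta_+})/2$, the map $\theta\mapsto\int\log(p_\theta/\bar p)\,dQ$ is weakly upper semicontinuous with a finite maximum. Hence a pseudo-true $\theta_0$ exists. Define

$$d\nu=dQ/p_0,\qquad L(\eta)=\int e^{\eta x}d\nu,\qquad D(\eta)=1-\frac{L(\eta)}{c(\eta)}=1-\int\frac{k_\eta}{p_0}\,dQ .$$

By (1.1), $D\ge0$ on $H$, and $D$ is continuous by dominated convergence. Since $\int D\,d\theta_0=0$, the *contact set* $Z=\{\eta\in H:D(\eta)=0\}$ carries $\theta_0$.

LEMMA 4.1. *The set $Z$ is finite and $\theta_0$ is unique. If $Q$ has $N<\infty$ support points, and $o_b$ is the order of the zero of $D$ at $b$, then $\sum_{b\in Z}\lceil o_b/2\rceil\le N$.*

PROOF. See the Appendix.

Write $w_b=\theta_0(\{b\})$. To each $b\in Z$ we attach coordinates $z_{bl}$, $0\le l\le l_b$, a constraint and a penalty. At an endpoint, derivatives are one-sided and $D'$ may be infinite.

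| Type of $b$ | $l_b$ | Constraint | Penalty $\pi_b(z)$ |
|---|---|---|---|
| I. Interior atom, $D''(b)>0$ | 1 | none | $D''(b)z_{b1}^2/(2w_b)$ |
| II. Endpoint atom, $D'(b)\ne0$ | 0 | none | 0 |
| III. Interior atom, $D''(b)=0$ | 2 | $z_{b2}\ge0$ | $D^{(4)}(b)z_{b2}^2/(6w_b)$ |
| IV. Endpoint atom, $D'(b)=0$ | 1 | $z_{b1}\ge0$ at $\eta_-$, $z_{b1}\le0$ at $\eta_+$ | $D''(b)z_{b1}^2/(2w_b)$ |
| V. $w_b=0$ | 0 | $z_{b0}\ge0$ | 0 |

Let $\mathscr C$ be the cone defined by these constraints and $\sum_bz_{b0}=0$. With $\partial=\partial/\partial\eta$, put

$$\pi=\sum_b\pi_b,\qquad v_z=\sum_{b,l}z_{bl}\,\partial^lk_b/p_0 .$$

We make one assumption:

$$k_\eta/p_0\in L_2(Q)\text{ for all }\eta\in H\text{ close to a point of type V.} \tag{4.1}$$

It is void if there is no such point, and automatic for points lying between two atoms. It also holds whenever each tail of $Q$ has either all exponential moments or none. In the latter case $L<\infty$ forces the corresponding endpoint to be an atom. Thus Gaussian, Poisson, Student and lognormal tails all satisfy (4.1).

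LEMMA 4.2. *Assume (4.1).*

(a) *Each $b\in Z$ has a closed interval neighborhood $B_b$ in $H$ such that $\{\partial^lk_\eta/p_0:\eta\in B_b\}$ is $Q$-Donsker, with a locally bounded envelope in $L_2(Q)$. This holds for $l\le l_b$, and for $l\le2$ in type I. In type IV, $D$ is of class $C^2$ on $B_b$.*

(b) *The quadratic form $\int v_z^2dQ+2\pi(z)$ is positive definite on the whole coordinate space.*

(c) *Almost surely, the MLE $\hat\theta$ converges weakly to $\theta_0$. Each $b$ of type II has a fixed neighborhood in which, eventually, $\hat\theta$ has no support point other than $b$.*

PROOF. See the Appendix.

THEOREM 4.3. *Let $Q$ lie outside the model and satisfy (4.1). Let $\mathbb G$ be the $Q$-Brownian bridge, and let $z^*$ maximize*

$$\Gamma(z)=\mathbb G(v_z)-\frac12\int v_z^2\,dQ-\pi(z)$$

*over $\mathscr C$. Then, jointly for finitely many $g\in C^2(H)$,*

$$\sqrt n\int g\,d(\hat\theta-\theta_0)\Rightarrow\sum_{b,l}z^*_{bl}\,g^{(l)}(b),\qquad\Lambda_n\Rightarrow\Gamma(z^*),\qquad8nh_0^2(\hat p,p_0)\Rightarrow\int v_{z^*}^2dQ .$$

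*If all contact points are of type I or II, then $z^*$ is centered Gaussian. If $Q$ has infinite support, this condition is also necessary for $z^*$ to be Gaussian.*

PROOF. Take the $B_b$ disjoint. For $b$ of type II, Lemma 4.2(c) allows us to delete a punctured neighborhood of $b$ from $H$ and to set $B_b=\{b\}$. Then $D$ is bounded away from zero outside $\bigcup B_b$. Put $u_\theta=p_\theta/p_0-1$ and

$$m_{bl}=\frac1{l!}\int_{B_b}(\eta-b)^l\,d(\theta-\theta_0),\qquad R=\int D\,d\theta .$$

The vector $m$ satisfies the sign constraints, and $\sum_bm_{b0}=O(R)$. The Cauchy–Schwarz inequality gives $\pi(m)\le CR$.

*Two expansions.* Expand $k_\eta/p_0$ to order $l_b$ on $B_b$. In type I, the remainder is bounded by an envelope times $(\eta-b)^2\le CD(\eta)$. In types III–V,

$$\frac1{l_b!}\int_{B_b}|\eta-b|^{l_b}d\theta=|m_{bl_b}|.$$

So the remainder from $|\eta-b|\le\delta$ is at most $|m|$ times the modulus of continuity of $\partial^{l_b}k_\eta/p_0$. This modulus tends to zero with $\delta$, pointwise and in $L_2(Q)$. The mass at distance more than $\delta$ from $Z$ is at most $C_\delta R$. Therefore

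$$|u_\theta-v_m|\le F_\delta|m|+C_\delta FR, \tag{4.2}$$

where $F\in L_1(Q)$ is locally bounded, and $F_\delta\to0$ pointwise and in $L_2(Q)$.

Apply the same expansion to $G_n(\eta)=\mathbb G_n(k_\eta/p_0)$. Its derivatives are asymptotically tight and equicontinuous by Lemma 4.2(a). The uniform law of large numbers gives $\sup_H|G_n|=o_{\mathbf P}(\sqrt n)$. Since $\int u_\theta\,dQ=-R$, we obtain, uniformly in $\theta$,

$$\int u_\theta\,dQ_n=n^{-1/2}\mathbb G_n(v_m)-R+o_{\mathbf P}(1)\big(n^{-1/2}|m|+R\big). \tag{4.3}$$

*The rate.* Take $\theta=\hat\theta$ and write $u=u_{\hat\theta}$. Inequality (1.1) for $Q_n$ gives $\int(p_0/\hat p)\,dQ_n\le1$, that is,

$$\int\frac{u^2}{1+u}\,dQ_n\le\int u\,dQ_n .$$

By Lemma 4.2(b), there is a compact interval $A$ such that $\int_Av_z^2dQ+\pi(z)$ is positive definite. By consistency, $R\to0$ and eventually $1+u\le2$ on $A$. Hence (4.2) and (4.3) give

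$$\frac14\int_Av_m^2\,dQ_n+(1-o_{\mathbf P}(1))R\le|m|^2\int F_\delta^2\,dQ_n+O_{\mathbf P}(n^{-1/2})|m| .$$

Use $\pi(m)\le CR$ and take $\delta$ small. It follows that $|m|^2+R=O_{\mathbf P}(n^{-1/2})|m|$, so $\sqrt n|m|+nR=O_{\mathbf P}(1)$.

*The limit.* Consider those $\theta$ for which $z=\sqrt n\,m$ and $nR$ are bounded by a fixed constant. Integrability of $F$ implies $n^{-2}\sum_iF(X_i)^2\to0$. Thus (4.2) gives $\sum_i(u_\theta-v_m)^2(X_i)=o_{\mathbf P}(1)$ uniformly. Also $\max_i|v_m(X_i)|=o_{\mathbf P}(1)$. Expanding the logarithm and using (4.3), we get, uniformly,

$$\sum_i\log(1+u_\theta(X_i))=\mathbb G_n(v_z)-\frac12\int v_z^2dQ-nR+o_{\mathbf P}(1). \tag{4.4}$$

On this set $nR\ge\pi(z)-o(1)$. Indeed, the mass at distance more than $\delta$ from $Z$ is $O(1/n)$, and $\theta(B_b)\to w_b$. Near $b$, bound $D$ below using its Taylor term of order $2l_b$, apply the Cauchy–Schwarz inequality and let $\delta\to0$.

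This lower bound is attained. Given $z\in\mathscr C$, put the mass $w_b'=w_b+z_{b0}/\sqrt n$ at $b$. In types I, III and IV, shift it by $z_{b1}/(\sqrt n\,w_b')$. In type III, also split it equally between the two points at distance $\{2z_{b2}/(\sqrt n\,w_b')\}^{1/2}$. The resulting $\theta$ has $\sqrt n\,m\to z$ and $nR\to\pi(z)$, uniformly for bounded $z$.

Let $\Gamma_n$ be $\Gamma$ with $\mathbb G_n$ in place of $\mathbb G$, and let $z_n^*$ maximize it over $\mathscr C$. For $\hat z=\sqrt n\,m(\hat\theta)$ we have shown that

$$\Gamma_n(\hat z)+o_{\mathbf P}(1)\ge\Lambda_n\ge\Gamma_n(z_n^*)-o_{\mathbf P}(1),\qquad\operatorname{dist}(\hat z,\mathscr C)=o_{\mathbf P}(1).$$

Strong concavity gives $\hat z-z_n^*\to_{\mathbf P}0$, and $z_n^*\Rightarrow z^*$ by continuous mapping. Expanding $g$ as in (4.2) proves the first two limits. The third follows by dominated convergence, since $n(\sqrt{1+u}-1)^2\le n\min(u^2,|u|)$ and (4.2) supplies an integrable bound.

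With types I and II only, $\mathscr C$ is a linear space and $z^*$ is linear in $\mathbb G$. If $Q$ has infinite support, $\mathbb G(v_z)$ is nondegenerate on the span of $\mathscr C$. Every sign-constrained coordinate of $z^*$ is then nonconstant, and so it is not Gaussian. □

The bounds on $m$ and $R$ also control the Wasserstein distance of order one between $\hat\theta$ and $\theta_0$. It is $O_{\mathbf P}(n^{-1/4})$, and it is $O_{\mathbf P}(n^{-1/2})$ if there is no point of type III.

**5. Examples.** We discuss multivariate mixtures, power series mixtures, a nonnormal limit and the smoothness threshold.

EXAMPLE 1 (Multivariate mixtures). Let the sample space be $[0,1]^d$, and let $\eta$ range over a compact metric space. Suppose that the kernels $k_\eta(x)$ are jointly continuous, bounded away from zero, and bounded in $C^r$ as functions of $x$, with $r>d$. Then Theorem 3.2 applies to the model of all mixtures. Gaussian and Student location-scale kernels qualify for every $r$.

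COROLLARY 5.1. *For almost every $Q$, in the sense of Theorem 3.2, the following statements hold.*

(a) *If the kernels are linearly independent, $\theta_0$ is finitely supported.*

(b) *Let $k_\eta$ be the $N(\eta,\sigma^2I_d)$ density, with the mixing distribution unrestricted on $\mathbb R^d$. Write $\theta_0=\sum_{j\le k}w_j\delta_{a_j}$. Almost surely, $\hat\theta$ has exactly $k$ atoms for large $n$. After labeling them, the estimator of $\psi=(w_1,\dots,w_{k-1},a_1,\dots,a_k)$ satisfies*

$$\sqrt n(\hat\psi-\psi_0)\Rightarrow N\big(0,(\mathcal I+B)^{-1}\mathcal I(\mathcal I+B)^{-1}\big).$$

*Here $\mathcal I$ is the covariance under $Q$ of $\nabla_\psi\log p_{\psi_0}$. The matrix $B$ is block diagonal, with a zero block for the weights and blocks $w_j\nabla^2D(a_j)$, where $D(\eta)=1-\int(k_\eta/p_0)\,dQ$.*

PROOF. (a) For bounded $h$ with $\int h\,d\theta_0=0$, the function $\int hk_\eta\,d\theta_0/p_0$ belongs to $\mathscr F$. This space is finite-dimensional by Proposition 3.3, hence closed. It therefore contains $k_a/p_0-1$ for every support point $a$. Linear independence leaves only finitely many such points.

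(b) Projecting $\eta$ on the cube increases $k_\eta$ throughout the cube. So the optimal mixing distributions are carried by the cube, and $D\ge0$ on $\mathbb R^d$. We claim that, almost surely, $D$ vanishes only at the $a_j$ and has nonsingular Hessians there.

Work with the unnormalized $q=\bar q+U$, and scale the weights accordingly. At every zero $b$ of $D$,

$$\int\frac{k_b}{p_0}\,q\,d\mu=1,\qquad\int\frac{\nabla_\eta k_b}{p_0}\,q\,d\mu=0 .$$

At the atoms, these are $k(d+1)$ affine equations for $(\xi_{jl})$, depending on the $k(d+1)$ parameters $(w_j,a_j)$. A further zero adds $d+1$ equations and $d$ parameters. A unit vector $e$ with $\nabla^2D(a_j)e=0$ adds $d$ equations and $d-1$ parameters.

In either case the integrands are linearly independent. Indeed, up to a common factor, they are functions $e^{b\cdot x/\sigma^2}$ multiplied by polynomials with leading terms $1$, $x_i$ or $x_i(e\cdot x)$. Near any parameter value we can therefore solve the equations for equally many coordinates $\xi_{jl}$. Given the other coordinates, these lie in a smooth image of a space with one dimension less. This has probability zero, and a countable cover of the parameter sets proves the claim.

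Now $\hat\theta\to\theta_0$ almost surely [Patilea (2001), Corollary 3.4]. Hence $\hat D(\eta)=1-\int(k_\eta/\hat p)\,dQ_n$ converges to $D$ in $C^2$ on compact sets. Eventually the nonnegative function $\hat D$ is strictly convex near each $a_j$ and positive elsewhere. Its zeros carry $\hat\theta$, which therefore has exactly one atom near each $a_j$.

Thus $\hat\psi$ is a consistent root of a smooth finite-dimensional score equation. Differentiating $\int(p_\psi/p_0)\,dQ=1-\sum_jw_jD(a_j)$ twice shows that the expected Hessian of the log-likelihood is $-(\mathcal I+B)$. This matrix is nonsingular, and Taylor expansion of the score gives the result. □

For $d\ge2$, some misspecified distributions must be excluded. Let $Q$ be uniform on a centered ball whose coordinate variance exceeds $\sigma^2$. Then $\theta_0$ is unique, hence rotation invariant. It is not $\delta_0$, since $D$ would be negative near the origin. So its support is infinite. The submodels $(1+h)\theta_0$ give chi-square limits with arbitrarily many degrees of freedom, and $\Lambda_n\to_{\mathbf P}\infty$. This last argument is that of Zhang and Volgushev (2025).

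EXAMPLE 2 (Power series mixtures). Let $\mu(\{x\})=a_x>0$ for $x=0,1,\dots$, and put $c(\eta)=\sum a_x\eta^x$ and $k_\eta(x)=\eta^x/c(\eta)$. Let $H=[0,M]$, with $M$ below the radius of convergence.

COROLLARY 5.2. *Theorem 4.3 holds in this model for every law $Q$ on the nonnegative integers that lies outside the model and satisfies (4.1). In particular, jointly for finitely many $x$,*

$$\sqrt n\,(\hat p(x)-p_0(x))\Rightarrow p_0(x)v_{z^*}(x).$$

*If all contact points are of type I or II, the limit is normal and no moment of $Q$ is required.*

PROOF. On $(0,M]$ this is the family of Section 4 in the parameter $\log\eta$, and $k_\eta\le Ck_M$ on $H$. Only the endpoint $0$ needs attention. There we keep the parameter $\eta$.

Since $Q\neq\delta_0$, we have $\theta_0\ne\delta_0$. So $p_0$ is bounded below by a geometric sequence, and each $\partial^lk_\eta/p_0$ is uniformly bounded for $\eta$ near $0$. This gives Lemma 4.2(a).

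The function $L(\eta)=\sum\eta^x\nu(\{x\})$ and its empirical version $\hat L$ are power series with nonnegative coefficients, bounded by $c(M)$ at $M$. Hence $D$ is analytic at $0$, and its zeros cannot accumulate there. Consistency also gives $\hat L'\to L'$ uniformly near $0$, which yields Lemma 4.2(c).

If $D$ has a zero of order $o$ at $0$, then $\nu=\mu$ on $\{0,\dots,o-1\}$ and $l_0<o$. Deleting these points from both measures leaves $c-L$ unchanged, and $\partial^lk_0(x)=0$ for $x>l$. The arguments for uniqueness and for Lemma 4.2(b), applied on $\{x\ge o\}$, handle the coordinates at $b>0$. The coordinates at $0$ then solve a triangular system on $\{0,\dots,o-1\}$. □

This answers the question in Example 1 of Patilea (2001). It also replaces the bound $n^{-1}\log^{2+\varepsilon}n$ obtained there for $h_0^2$ by a limit law at the rate $n^{-1}$.

EXAMPLE 3 (A nonnormal limit). Fit mixtures of $N(\eta,1)$ to the uniform distribution on $[-\sqrt3,\sqrt3]$. For $\theta_0=\delta_0$,

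$$D(\eta)=1-e^{-\eta^2/2}\,\frac{\sinh(\sqrt3\eta)}{\sqrt3\eta}=\frac{\eta^4}{20}+O(\eta^6),$$

and $D>0$ away from $0$. So $\delta_0$ is pseudo-true, and its atom is of type III. Here $v_z=z_1x+z_2(x^2-1)$ and $\pi(z)=z_2^2/5$. Theorem 4.3 gives

$$\sqrt n\int\eta^2d\hat\theta\Rightarrow\frac{2\sqrt5}{3}(N_2)_+,\qquad2\Lambda_n\Rightarrow N_1^2+\frac23(N_2)_+^2 .$$

EXAMPLE 4 (The smoothness threshold). We show that Theorem 3.2 can fail when $s>r-d$. Take $d=1$, the Haar basis and $\bar q=1$. For a dyadic interval $I$, let $h_I$ equal $1$ and $-1$ on its two halves and $0$ elsewhere. Put $\tau_I=|I|^r/2$. The model consists of the densities

$$p=\prod_I(1+\epsilon_I\tau_Ih_I),\qquad\epsilon_I\in\{-1,1\}.$$

Up to a constant that does not depend on the signs, $\log p=\sum_I\epsilon_I\operatorname{artanh}(\tau_I)h_I$. Hence (2.2) holds and

$$\Lambda_n=n\sum_I\operatorname{artanh}(\tau_I)A_I,\qquad A_I=\Big|\int h_I\,dQ_n\Big|-\operatorname{sgn}\Big(\int h_I\,dQ\Big)\int h_I\,dQ_n\ge0 .$$

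Consider a level with $N\asymp n^{1/(2s+1)}$ intervals. Almost surely, for large $N$, at least half of them have $|\xi_I|\le1$. For these, $|\int h_I\,dQ|\le CN^{-1-s}$. This is of the order $(nN)^{-1/2}$ of the standard deviation of $\int h_I\,dQ_n$.

Since $n/N\to\infty$, the central limit theorem shows that the sum of the $A_I$ over this level has mean at least $C^{-1}(N/n)^{1/2}$. Changing one observation changes the sum by at most $4/n$, so its variance is $O(1/n)$. Therefore $\Lambda_n\ge C^{-1}N^{1+s-r}$ with probability tending to one. This diverges when $s>r-1$.

## APPENDIX

We use the classical fact that a nonzero combination of the functions $x^le^{bx}$, $0\le l<n_b$, with distinct real $b$, has at most $\sum_bn_b-1$ real zeros, counted with multiplicity.

PROOF OF LEMMA 4.1. The function $L$ is analytic in the interior of $H$. If $Z$ accumulates there, then $L=c$. This gives $\nu=\mu$ and $Q=p_0\cdot\mu$, which is excluded.

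Suppose that $Z$ accumulates at $\eta_+$. By Rolle's theorem, so do the zeros of each derivative of $L-c$. As $\eta\uparrow\eta_+$,

$$L^{(j)}(\eta)\to\int x^je^{\eta_+x}d\nu\in(-\infty,\infty],$$

by monotone convergence on $x>0$ and dominated convergence on $x\le0$. Thus $e^{\eta_+x}\nu$ and $e^{\eta_+x}\mu$ have the same moments. The second measure has a moment generating function near zero, so it is determined by its moments. Again $\nu=\mu$. The other endpoint is treated in the same way.

Now let $Q$ have $N$ support points, so that $D$ is analytic in a neighborhood of $H$. Suppose that $\sum\lceil o_b/2\rceil\ge N+1$. Interior zeros have even order. Hence either $\sum o_b\ge2N+1$, or $\sum o_b=2N$ and both endpoints are zeros of odd order.

In the first case, keep $2N+1$ of the functions $x^le^{bx}$, $l<o_b$, discarding the highest powers first. In the second, keep them all and add $e^{\eta x}$, where $\eta$ is slightly larger than $\eta_+$ and $D(\eta)<0$. Some nonzero combination $f$ of these functions has double zeros at the $N$ support points. It can have no further zeros, so we may assume $f\ge0$. Then

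$$\int f\,d(\mu-\nu)=\int f\,d\mu>0 .$$

However, $\mu-\nu$ annihilates each $x^le^{bx}$ with $l<o_b$. The added function, if present, has a negative integral against $\mu-\nu$. Its coefficient is nonnegative because it dominates at $+\infty$. This is a contradiction.

Finally, $p_0$ is unique $Q$-almost surely by strict concavity, so $Z$ does not depend on the choice of $\theta_0$. The support of $Q$ has at least $|Z|$ points. The functions $k_b$, $b\in Z$, are therefore linearly independent on it, and $\theta_0$ is unique. □

PROOF OF LEMMA 4.2. (a) At an atom, $p_0\ge w_bk_b$. Hence

$$(x^le^{\eta x}/p_0)^2\le Cx^{2l}e^{(2\eta-b)x}/p_0 .$$

Since $L$ is finite on $H$, this provides the envelope for every $l$ at an interior atom, and for $l=0$ at an endpoint atom.

In type IV we also need $\int x^2e^{bx}d\nu<\infty$. Otherwise $(c-L)''\to-\infty$ at $b$, while $c-L$ and its first derivative vanish there. This would contradict $D\ge0$. The same moment makes $D$ of class $C^2$ up to $b$. In type V, use (4.1) and the convexity of $e^{\eta x}$ in $\eta$.

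The classes $\{x^le^{\eta x}/p_0\}$ are VC-subgraph, hence Donsker under these envelope conditions [van der Vaart and Wellner (1996), Sections 2.5 and 2.6]. The functions $\partial^lk_\eta/p_0$ are finite combinations of them with smooth coefficients.

(b) Suppose that $\pi(z)=0$ and $v_z=0$ $Q$-almost surely. The function $p_0v_z$ is an exponential polynomial that vanishes on the support of $Q$. If this support is infinite, then $z=0$. Otherwise, the table shows that the unpenalized coordinates at $b$ all have $l<\lceil o_b/2\rceil$. By Lemma 4.1, $p_0v_z$ involves at most $N$ basis functions. It has $N$ zeros, so again $z=0$.

(c) In a convex model with a compact parameter space, densities continuous in the parameter and a unique pseudo-true parameter, the MLE is strongly consistent [Patilea (2001), Corollary 3.4]. Hence $\hat\theta\to\theta_0$, and the measures $dQ_n/\hat p$ converge vaguely to $\nu$.

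Their transforms $\hat L(\eta)=\int(e^{\eta x}/\hat p)\,dQ_n$ satisfy $\hat L\le c$ on $H$, with equality on the support of $\hat\theta$. The bounds at the two endpoints give uniform integrability. Thus $\hat L'\to L'$ in the interior of $H$.

Let $b=\eta_+$ be of type II. Then $L'(b-\delta)>c'(b)$ for some $\delta>0$. Both $\hat L$ and $c$ are convex, so eventually $\hat L'>c'$ on $[b-\delta,b)$. An interior support point of $\hat\theta$ must satisfy $\hat L'=c'$, so there is none in this interval. The case $b=\eta_-$ is symmetric. □
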